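# MNL-Bandit with item-by-item non-stationarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the MNL-Bandit problem with $N$ items, capacity $K$, horizon $T$ and $L$ switches, the known regret bound $\tilde O(\sqrt{NLT})$ charges the same for a switch whether one attraction parameter moves or all of them do. We ask what the regret is when changes are counted item by item. Suppose that item $j$ changes $L_j$ times, that $U_j$ of these changes are rises, and that $m$ items ever rise. We give a polynomial-time algorithm with expected regret
$$\tilde O\Big(\sqrt{T\big(N+\textstyle\sum_j L_j\big)}+\sqrt{NmT/K}+\sum_j\sqrt{U_jT/K}\Big).$$
It is not told which items change or how often. For every $K\le N/4$ and every vector of per-item budgets that limit rises and falls equally, we prove a lower bound that matches up to logarithmic factors. The same algorithm adapts to per-item variations and retains both previously known rates.

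## 1 Introduction

In the MNL-Bandit problem, a seller repeatedly offers at most $K$ out of $N$ items. Each customer buys at most one of them, according to a multinomial logit model with unknown attraction parameters. When these parameters are fixed, the optimal regret is $\tilde\Theta(\sqrt{NT})$ for $K\le N/4$ (Agrawal et al., 2016; Chen and Wang, 2017).

Foussoul, Goyal and Gupta (2023) let the parameters vary over time. They obtain regret
$$\tilde O\big(\min\{\sqrt{NLT},\ \sqrt{NT}+N^{1/3}(\Delta^K_\infty)^{1/3}T^{2/3}\}\big),\tag{1}$$
where $L$ counts the switches of the parameter vector and $\Delta_\infty^K$ measures its variation. Their matching lower bounds move about $K$ parameters at every switch, drawn from the whole catalogue.

Change in a real catalogue is often local. A review affects one product, and a few products may fluctuate while the others stay put. The bound (1) does not express this. The variation of each single item does appear in the analysis of Foussoul et al., but it is absorbed into $\Delta_\infty^K$. We ask what each item's changes cost.

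Their algorithm restarts whenever it detects non-stationarity, and then relearns all $N$ items. Restarting only the item that changed raises two difficulties. First, one change moves the optimal payoff, which can reorder all the other items, so the optimal assortment need not change locally. Second, the rate at which an offered item can be learned depends, by a factor of order $K$, on what is offered with it.

### 1.1 Our contributions

We give one algorithm that attains, in expectation, both (1) and the bound in the abstract (Theorem 1). The three terms of the new bound pay for re-estimating items, for discovering which items rise, and for monitoring those already seen to rise.

For example, suppose there are $\ell$ single-item changes in distinct rounds, so that the switching bound in (1) is of order $\sqrt{N\ell T}$. Up to logarithmic factors, our regret is at most

- $\sqrt{NT(1+\ell/K)}$ in general, so $K$ single-item changes cost no more than one switch;
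- $\sqrt{(N+\ell)\,mT/K}$ if the changes are confined to $m\ge K$ unknown items;
- $\sqrt{(N+\ell)T}$ if they are confined to $K$ unknown items, so the product $N\ell$ becomes a sum.

If $m\ge K$ unknown items drift, with variations adding up to $\Delta$, the regret is $\tilde O(\sqrt{NmT/K}+(m\Delta)^{1/3}T^{2/3})$.

**Challenges and key technical contributions.** The main task is to obtain the exact dependence on $K$ for arbitrary payoffs. We introduce *probes*, which swap a random batch of items into a nearly optimal assortment. Probes are built for a payoff level slightly above the estimated optimum, which limits their estimated total attraction and so keeps learning fast. We show that whenever the optimal payoff is underestimated, one of polylogarithmically many kinds of probe is informative enough (Lemma 4). We also give confidence intervals for an item whose bias does not depend on the changes of other items (Lemma 2).

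**Matching lower bounds.** Let item $j$ rise at most $a_j$ times and fall at most $a_j$ times, up to an unknown relabelling of the items. Our bound is minimax optimal, up to logarithmic factors, for every vector $\mathbf a$ and every $K\le N/4$ (Theorem 2). The same holds for per-item variation budgets whose $8K$ largest entries are equal (Theorem 3).

### 1.2 Other related literature

The closest result we know for heterogeneous changes is due to Levy, Touitou and Rosenberg (2026). They study multi-armed bandits whose arms form $M$ known classes, with sizes $N_c$ and unknown change budgets $L_c$, and obtain regret of order $\sqrt{MT\sum_c(L_c+1)N_c}$. In our problem no classes are given, actions are assortments, and the payoff is non-linear. Local restarts are analysed by Liu et al. (2018) and Besson et al. (2019), under assumptions that make changes detectable. Chen et al. (2021) treat semi-bandits with global measures of change.

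Several of our ideas have precedents. Path-length bounds for linear losses already discount sparse moves of the comparator (Herbster and Warmuth, 2001). Seznec et al. (2020) show that decreasing rewards need no forced exploration. Exploring in random bursts at many scales comes from Auer et al. (2019), who also tune the exploration to the number of detections, and from Chen et al. (2019) and Wei and Luo (2021). Estimating an item against the no-purchase option without epochs appears in Saha and Gaillard (2024). Lemma 4 is in the spirit of the decision-estimation trade-off of Foster et al. (2021).

## 2 Problem formulation

Let $N,T\ge2$ and $K\le N$. Item $j$ has a known payoff $r_j\in[0,1]$. Before the first round, Nature fixes $\omega(1),\dots,\omega(T)\in[0,1]^N$. For $|S|\le K$ put
$$W(S,\omega)=1+\sum_{j\in S}\omega_j,\qquad R(S,\omega)=\frac{\sum_{j\in S}r_j\omega_j}{W(S,\omega)},\qquad z(\omega)=\max_{|S|\le K}R(S,\omega).$$
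In round $t$ the seller offers $S_t$ and observes the customer's choice. Item $j\in S_t$ is bought with probability $\omega_j(t)/W(S_t,\omega(t))$, and with the remaining probability nothing is bought. The expected dynamic regret is
$$\mathrm{Reg}=\mathbb E\sum_{t=1}^T\big[z(\omega(t))-R(S_t,\omega(t))\big].$$

For $\epsilon\ge0$, let $L_j(\epsilon)$ be the least number of cuts that split $[T]$ into intervals on which $|\omega_j(t')-\omega_j(t)|\le\epsilon$ for all $t<t'$. Define $U_j(\epsilon)$ in the same way without the absolute value. Thus $L_j(0)$ counts the changes of item $j$ and $U_j(0)$ counts its rises. With $\delta_j=\sum_t|\omega_j(t+1)-\omega_j(t)|$, cutting greedily gives
$$U_j(\epsilon)\le L_j(\epsilon)\le\lfloor\delta_j/\epsilon\rfloor\qquad(\epsilon>0).\tag{2}$$
For vectors $\mathbf a,\mathbf d$ of non-negative integers, set
$$\Phi(\mathbf a,\mathbf d)=\sum_jd_j+\frac NK\,\big|\{j:a_j>0\}\big|+\frac1K\Big(\sum_j\sqrt{a_j}\Big)^2,\qquad \Psi(\mathbf a,\mathbf d)=\sqrt{T\,(N+\Phi(\mathbf a,\mathbf d))}.$$
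We also use two global measures:
$$\Gamma=\sum_t\min\{K,\|\omega(t+1)-\omega(t)\|_0\},\qquad \Delta_\infty^K=\sum_t\max_{|S|\le2K}\sum_{j\in S}|\omega_j(t+1)-\omega_j(t)|.$$
If the vector $\omega(t)$ changes in $L-1$ rounds, then $1+\Gamma/K\le L$.

## 3 Algorithm

The algorithm keeps a confidence interval $I_j$ for each item and uses $u_j=\max I_j$ as its estimate. It mostly offers a *greedy* assortment, meaning a maximizer of $R(\cdot,u)$, which can be found in polynomial time (Rusmevichientong et al., 2010). Occasionally it offers a probe.

**Probes.** The inputs are $u$, two numbers $g,\beta>0$, and a set $F\subseteq[N]$. Put $\lambda=z(u)+g$. An item is *eligible* if $r_j>\lambda$, and its *score* is $s_j=(r_j-\lambda)u_j$. For an assortment of eligible items, define
$$\mathrm{loss}(S)=\lambda-\sum_{j\in S}s_j=W(S,u)\,(\lambda-R(S,u)).\tag{3}$$
Let $S^0$ consist of the $K$ eligible items with the highest scores, or of all eligible items if there are fewer. The other eligible items are *outsiders*. Ties are broken by index.

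If $\mathrm{loss}(S^0)>\beta$, the probe is the greedy assortment. Otherwise, start from $S^0$ and take the outsiders in $F$ in decreasing order of score. Swap each one for the lowest-scoring remaining member of $S^0$. Stop when the next swap would make the loss exceed $\beta$, or when no swap is left.

**Blocks and seeds.** Let $Q=1+\lfloor\log_2T\rfloor$. The *blocks* of level $l\in\{0,\dots,Q-1\}$ are the intervals $\{(i-1)2^l+1,\dots,i2^l\}$.

A *mode* is a triple $(g,\beta,k)$, where $g$ and $\beta$ are powers of two in $[1/T,1]$, and $k$ is either $0$ or a power of two in $[1,K]$. A *seed* $\xi$ consists of a uniformly random mode and independent uniform variables $\zeta_0,\dots,\zeta_N\in(0,1]$. Each block $J$ has its own independent seed $\xi_J$.

Given $u$, a rate $\theta$ and weights $q_j$, the *proposal* of a seed is the greedy assortment if $\zeta_0>\theta/\beta$. Otherwise it is the probe with inputs $u,g,\beta$ and $F=\{j:\zeta_j\le kq_j\}$.

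**Confidence intervals.** Each round is assigned to one of the blocks containing it. Among the rounds assigned to $J$ in which $j$ is offered, let $X$ count the purchases of $j$ and let $Y$ count the no-purchases. Put $\phi(x)=\sqrt{x+1/K}$ and $\sigma=c_0\sqrt{\log NT}$, for a large absolute constant $c_0$. Define the closed interval
$$C_{J,j}=\Big\{x\in[0,1]:\ \big|\sqrt{X+Y/K}-\phi(x)\sqrt Y\big|\le2\sigma+\theta\sqrt{Y/K}\Big\}.$$

> **Algorithm 1.** For $n=1,2,4,\dots$, *stage* $n$ uses $\theta=\sqrt{nN/T}$. It consists of $n$ *short runs* with limit $P=3N$, followed by one *long run* with limit $P=3nN$.
>
> A run starts by setting $I_j=[0,1]$ and $a_j=d_j=0$, and opening a new *phase* for every item. While $\Phi(\mathbf a,\mathbf d)\le P$, it plays the next round $t$ as follows.
>
> 1. Set $u_j=\max I_j$ and $q_j=\frac18\big(\frac1N+\sqrt{a_j/(KP)}\big)$.
> 2. Assign $t$ to one of the $Q$ blocks containing it, chosen uniformly. Offer the proposal of that block's seed.
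> 3. For each item $j$, and each block $J$ that ends at $t$ and lies in the current phase of $j$, replace $I_j$ by $I_j\cap C_{J,j}$.
> 4. If $I_j$ is now empty, raise an *alarm* for $j$: increment $d_j$, reset $I_j=[0,1]$, and open a new phase of $j$ at $t+1$. If a block $J$ in step 3 has $C_{J,j}\cap[0,u_j(\min J)]=\emptyset$, the alarm is *upward* and $a_j$ is incremented as well.

The stopping rule guarantees $\sum_jq_j\le1/4$ in every round.

**Regret bounds.**

**Theorem 1.** *Algorithm 1 runs in polynomial time and uses only $N,K,T$ and the payoffs. On every instance, $\mathrm{Reg}$ is at most $\mathrm{polylog}(NT)$ times each of the following:*

*(a) $KT\epsilon+\Psi(\mathbf U(\epsilon),\mathbf L(\epsilon))$, for every $\epsilon\ge0$;*

*(b) $\sqrt{NT(1+\Gamma/K)}$;*

*(c) $\sqrt{NT}+N^{1/3}(\Delta_\infty^K)^{1/3}T^{2/3}$.*

Part (a) with $\epsilon=0$ is the bound in the abstract. Combined with (2), it also bounds the regret in terms of the variations $\delta_j$. Parts (b) and (c) imply (1) in expectation.

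**Notation.** We write $\lesssim$ for inequality up to a factor $\mathrm{polylog}(NT)$. The *state* in round $t$ consists of $\theta$, $P$, the intervals, the counters and the current phases at the start of that round. Let $S_t(\xi)$ be the proposal of an arbitrary seed $\xi$ in this state, and put
$$y_{j,t}(\xi)=\frac{\mathbf 1\{j\in S_t(\xi)\}}{W(S_t(\xi),\omega(t))},\qquad h_j(t)=\phi(\omega_j(t))-\phi(u_j(t)).$$

**Key ideas.** The product $h_j(t)^2y_{j,t}(\xi)$ is the rate at which seed $\xi$ exposes the error in $u_j$. If the optimal payoff is underestimated, some seeds expose errors quickly. A block that draws such a seed, and lasts long enough, raises an upward alarm.

The observations of a block are used only when it ends, so its seed has no effect on the states during the block. We can therefore compare what a block would have found under other seeds with what it did find. This lets us charge regret to the alarms, and the stopping rule limits the total charge in each run.

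## 4 Analysis

The proofs for this section are in Appendix A.

### 4.1 Concentration bounds

**Lemma 1.** *Let $|S|\le K$, let $x,x'\in[0,1]^N$, and put $h_j=\phi(x'_j)-\phi(x_j)$. Then*
$$|R(S,x)-R(S,x')|\le2\Big(\frac{\sum_{j\in S}h_j^2}{W(S,x')}\Big)^{1/2},\qquad W(S,x')\le3W(S,x)+2\sum_{j\in S}(h_j^+)^2 .$$

**Lemma 2.** *There is an event $\mathcal G$, of probability at least $1-(NT)^{-10}$, on which the following holds. For each item $j$ and each block $J\subseteq[T]$ inside a phase of $j$, put $A=Q^{-1}\sum_{t\in J}y_{j,t}(\xi_J)$. For some weighted average $\bar\omega_{J,j}$ of the values of $\omega_j$ on $J$:*

*(i) $C_{J,j}$ contains every $x\in[0,1]$ with $|x-\bar\omega_{J,j}|\le\theta/K$;*

*(ii) if $A\ge4\sigma^2$, every $x\in C_{J,j}$ satisfies $|\phi(x)-\phi(\bar\omega_{J,j})|\le\theta/\sqrt K+8\sigma/\sqrt A$;*

*(iii) the seed $\xi_J$ has $\zeta_i\le K/N$ for at most $K\sigma^2$ items $i$.*

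**Lemma 3.** *On $\mathcal G$, a phase of $j$ that ends with an alarm contains rounds $t<t'$ with $|\omega_j(t')-\omega_j(t)|>\theta/K$. If the alarm is upward, it contains rounds $t<t'$ with $\omega_j(t')-\omega_j(t)>\theta/K$.*

### 4.2 Probing underestimated items

For a mode $(g,\beta,k)$, put $\alpha=K\beta/k$ if $k\ge1$, and $\alpha=\beta$ if $k=0$. In both cases $\alpha\ge\beta$.

**Lemma 4.** *Let $u,\omega\in[0,1]^N$ and $h_j=(\phi(\omega_j)-\phi(u_j))^+$. Let $q_j>0$ with $\sum_jq_j\le1/4$, and let $g$ be a power of two with $1/T\le g\le z(\omega)-z(u)$. Then some mode $(g,\beta,k)$ with $\beta\ge g$ satisfies*
$$\mathcal I:=\sum_jh_j^2\;\mathbb E\left[\frac{\mathbf 1\{j\in S(F)\}}{W(S(F),\omega)}\,\middle|\,j\in F\right]\gtrsim\alpha g .$$
*Here $S(F)$ is the probe, and $F$ contains each $j$ independently with probability $\min\{1,kq_j\}$. For $k=0$, the set $F$ is empty and the conditioning is omitted.*

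### 4.3 Bounding the number of stages

Let $\bar n\ge1$ be a power of two, and put $\bar\theta=\sqrt{\bar nN/T}$ and $\bar\epsilon=\bar\theta/K$. Call $\bar n$ *adequate* if at least one of the following holds:
$$\Phi(\mathbf U(\bar\epsilon),\mathbf L(\bar\epsilon))\le\bar nN,\qquad\Gamma<\bar nK,\qquad\Delta_\infty^K\le\bar n\bar\theta.\tag{4}$$

**Lemma 5.** *If $\bar n$ is adequate, then $\sum_jL_j(\bar\epsilon)\le\bar nN$, and on $\mathcal G$ the algorithm never passes stage $\bar n$.*

It suffices to prove $\mathrm{Reg}\lesssim\sqrt{\bar nNT}=\bar\theta T$ for every adequate $\bar n$. Indeed, the least $\bar n$ with $\bar nN\ge\max\{K^2T\epsilon^2,\Phi(\mathbf U(\epsilon),\mathbf L(\epsilon))\}$ has $\bar\epsilon\ge\epsilon$, so it is adequate, and this gives (a). The other two conditions in (4) give (b) and (c). From now on we fix an adequate $\bar n$. We assume $\bar\theta\le1/100$, since otherwise the claim is trivial.

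### 4.4 Stretches and decisive blocks

For each $j$, fix a partition of $[T]$ that attains $L_j(\bar\epsilon)$. Its intersections with the phases of $j$ are called *pieces*. Put $\eta=\bar\theta/\sqrt K$. On a piece starting at $t_0$, the function
$$\tilde h_j(t)=\phi(\omega_j(t_0))-\phi(u_j(t))\in(-1,1)$$
is non-decreasing and lies within $\eta$ of $h_j(t)$.

For a power of two $h\in[16\eta,1]$, the rounds of the piece with $\tilde h_j(t)\in[h,2h)$ form a *low stretch* of size $h$. Those with $-\tilde h_j(t)\in[h,2h)$ form a *high stretch* of size $h$. Stretches are intervals on which $\theta$ and $q_j$ are constant and $|h_j(t)|\le3h$. Outside the low stretches of $j$ we have $h_j(t)\le33\eta$, and outside its high stretches we have $h_j(t)\ge-33\eta$.

Let $Z$ be a stretch of $j$ of size $h$. A block $J\subseteq Z$ is *decisive for* $\xi$ if
$$h^2\sum_{t\in J}y_{j,t}(\xi)\ge2^{10}Q\sigma^2 .$$
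Let $D(Z,\xi)$ be the number of such blocks.

**Lemma 6.**

*(i) On $\mathcal G$, the number of stretches is $\lesssim\bar nN$.*

*(ii) For every stretch $Z$ of $j$ and every seed $\xi$, $\ \sum_{t\in Z}h_j(t)^2y_{j,t}(\xi)\lesssim1+D(Z,\xi)$.*

*(iii) On $\mathcal G$, a block $J\subseteq Z$ that is decisive for $\xi_J$ ends in the last round of $Z$. If $Z$ is low, that round raises an upward alarm for $j$.*

*(iv) Let $f(Z,\xi)\ge0$ depend only on $\xi$, the item $j$ of $Z$, whether $Z$ is low, and the values of $\theta$ and $q_j$ on $Z$. For a seed $\xi$ independent of everything else,*
$$\mathbb E\sum_Zf(Z,\xi)D(Z,\xi)=\mathbb E\sum_Z\sum_{J\subseteq Z}f(Z,\xi_J)\,\mathbf 1\{J\text{ is decisive for }\xi_J\}.$$

### 4.5 Putting it all together

The regret of round $t$ splits as
$$\underbrace{z(u(t))-R(S_t,u(t))}_{\text{exploration}}+\underbrace{R(S_t,u(t))-R(S_t,\omega(t))}_{\text{estimation}}+\underbrace{z(\omega(t))-z(u(t))}_{\text{underestimation}}.\tag{5}$$
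The first term is controlled by the definition of a proposal, the second by Lemmas 1 and 6, and the third by Lemmas 4 and 6. Appendix A shows that each contributes $\lesssim\bar\theta T$.

## 5 Lower bounds

The bounds below apply to every algorithm, even one that knows the budgets. They are proved in Appendix B, and $c>0$ denotes an absolute constant.

**Dependence on the numbers of changes.**

**Theorem 2.** *Let $K\le N/4$, and let $a_1\ge\dots\ge a_N\ge0$ be integers. For every algorithm there are payoffs and an instance in which, after relabelling, item $j$ rises at most $a_j$ times and falls at most $a_j$ times, and*
$$\mathrm{Reg}\ge c\min\{T,\Psi(\mathbf a,2\mathbf a)\}/\log N .$$

This matches Theorem 1(a) with $\epsilon=0$. Taking $a_j=\lfloor\ell_j/2\rfloor$, it also settles the case where item $j$ may change $\ell_j$ times in either direction, provided no $\ell_j$ equals $1$.

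**Dependence on the variations.** For budgets $\mathbf v$ on the $\delta_j$, Theorem 1(a) and (2) give $\mathrm{Reg}\lesssim V$, where
$$V=\inf_{\epsilon>0}\big\{KT\epsilon+\Psi(\lfloor\mathbf v/\epsilon\rfloor,\lfloor\mathbf v/\epsilon\rfloor)\big\}.$$

**Theorem 3.** *Let $K\le N/8$, and let $v_1=\dots=v_{8K}\ge\dots\ge v_N\ge0$. For every algorithm there is an instance with unit payoffs in which, after relabelling, $\delta_j\le v_j$ for all $j$, and $\mathrm{Reg}\ge c\min\{T,V\}/\log N$.*

## Conclusion and further directions

We have found the minimax regret of the MNL-Bandit problem under per-item budgets on changes, including its dependence on $K$, and one algorithm attains it for all these budgets at once. Three cases remain open: items that change exactly once, items that fall much more often than they rise, and drift concentrated on far fewer than $K$ items. Theorem 1 covers them, but we do not claim that it is tight there. Our guarantees hold in expectation, and we have not optimized the logarithmic factors.

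## Appendix A. Analysis: omitted proofs

### Proof of Lemma 1

Direct computation gives
$$W(S,x')\,\big(R(S,x')-R(S,x)\big)=\sum_{j\in S}(r_j-R(S,x))(x'_j-x_j),$$
and the same identity holds with $x$ and $x'$ exchanged. Let $\bar W$ be the larger of $W(S,x)$ and $W(S,x')$. We have $|x'_j-x_j|=|h_j|(\phi(x_j)+\phi(x_j'))$ and $\sum_{j\in S}\phi(x_j)^2\le W(S,x)$. By Cauchy–Schwarz,
$$\bar W\,|R(S,x)-R(S,x')|\le\Big(4\bar W\sum_{j\in S}h_j^2\Big)^{1/2}.$$
This proves the first claim. The second follows by summing $x'_j\le2\phi(x_j)^2+2(h_j^+)^2$ over $S$. ∎

### Proof of Lemma 2

Condition on all seeds and reveal the rounds one at a time. Given the past, round $t\in J$ increments $Y$ with probability $y_{j,t}(\xi_J)/Q$, and increments $X$ with $\omega_j(t)$ times that probability. So $Y$ has compensator $A$, and $X$ has compensator $\bar\omega A$ for a weighted average $\bar\omega$ of $\omega_j$ on $J$. If $A=0$, take any such average.

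For real $s$ we have $\mathbb E\exp(sY-(e^s-1)A)\le1$. Apply Markov's inequality at $\pm s$, for every power of two $s\in[1/T,1]$. With probability at least $1-(NT)^{-13}$, all these $s$ satisfy $|Y-A|\le sA+w/s$, where $w=O(\log NT)$. Optimizing over $s$ gives $|Y-A|=O(\sqrt{wA}+w)$, and hence $|\sqrt Y-\sqrt A|\le\sigma$. Likewise $|\sqrt X-\sqrt{\bar\omega A}|\le\sigma$. A Chernoff bound gives (iii). Let $\mathcal G$ be the event that all these bounds hold for all $J$ and $j$. A union bound gives its probability.

On $\mathcal G$ we have
$$\big|\sqrt{X+Y/K}-\phi(\bar\omega)\sqrt Y\big|\le\big|\sqrt X-\sqrt{\bar\omega Y}\big|\le2\sigma .$$
Since $\phi$ is $\sqrt K$-Lipschitz, this gives (i). If $A\ge4\sigma^2$, then $\sqrt Y\ge\sqrt A/2$, which gives (ii). ∎

### Proof of Lemma 3

If $\omega_j$ oscillates by at most $\theta/K$ on the phase, then by Lemma 2(i) its first value lies in every $C_{J,j}$ of the phase. So there is no alarm.

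Now suppose that no rise in the phase exceeds $\theta/K$, and let $J$ be a block in the phase. Every block $J'$ of the phase that ends before $J$ starts has $\bar\omega_{J,j}\le\bar\omega_{J',j}+\theta/K$. By Lemma 2(i), $\bar\omega_{J,j}\le\max C_{J',j}$. Hence $\bar\omega_{J,j}\in C_{J,j}\cap[0,u_j(\min J)]$, and there is no upward alarm. ∎

### Proof of Lemma 4

Write $h^2(S)=\sum_{j\in S}h_j^2$ and $b=\mathrm{loss}(S^0)$. Since $\lambda\le z(\omega)\le1$, equation (3) gives, for every eligible assortment,
$$gW(S,u)\le\mathrm{loss}(S)\le1.\tag{6}$$
In particular $g\le b\le1$. For eligible $j$, put $e_j=(r_j-\lambda)(\omega_j-u_j)^+$. As $(\omega_j-u_j)^+=2h_j\phi(u_j)+h_j^2$, we have
$$e_j\le2h_j\sqrt{s_j+1/K}+h_j^2.\tag{7}$$

**Step 1: errors inside $S^0$.** Suppose $h^2(S^0)\ge b^2/64$. Take $k=0$, and let $\beta$ be the power of two in $[b,2b)$. The probe is then $S^0$. By Lemma 1 and (6),
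$$\mathcal I\ge\frac{h^2(S^0)}{3b/g+2h^2(S^0)}\ge\frac{bg}{256}\ge\frac{\alpha g}{512}.$$
From now on assume $h^2(S^0)<b^2/64$. Since $\sum_{S^0}s_j\le1$, inequality (7) and Cauchy–Schwarz give
$$\sum_{j\in S^0}e_j\le2\sqrt{2h^2(S^0)}+h^2(S^0)<b/2 .$$

**Step 2: underestimated outsiders.** An optimal assortment for $\omega$ satisfies $\sum_j(r_j-\lambda)\omega_j\ge\lambda$. Discarding its ineligible items preserves this inequality. The resulting set $S^*$ therefore has
$$\sum_{j\in S^*}(s_j+e_j)\ge\lambda=b+\sum_{j\in S^0}s_j .$$
By Step 1, $S^*$ contains an outsider, so $|S^0|=K$. Let $x_1\le\dots\le x_K$ be the scores in $S^0$. Let $j_1,\dots,j_p$ be the outsiders in $S^*$, in decreasing order of $s_j+e_j$. Since $S^*$ omits at least $p$ members of $S^0$,
$$\sum_{i=1}^p(s_{j_i}+e_{j_i}-x_i)\ge b/2 .$$
Put $H=\sum_{i\le K}1/i$. For some $i$, the $i$-th term is at least $\mu:=b/(2iH)$. Hence every $j\in B_0:=\{j_1,\dots,j_i\}$ satisfies
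$$e_j\ge(x_i-s_j)+\mu\ge\mu.\tag{8}$$
Outsiders have $s_j\le x_1\le1/K$, so (7) yields
$$h_j^2\ge\min\{Ke_j^2,e_j\}/32\qquad(j\in B_0).\tag{9}$$

**Step 3: choice of the mode.** We claim that there are a power of two $k\in[1,K]$, a number $\gamma\le1/K$ and a set $B\subseteq B_0$ such that
$$k\gamma\ge\frac b{4H},\qquad\sum_{l\le k}(x_l-s_j)\le k\gamma\ \ \text{for all }j\in B,\qquad h^2(B)\gtrsim Kk\gamma^2.\tag{10}$$
The middle condition is automatic when $\gamma=1/K$, because $\sum_{l\le k}x_l\le k/K$.

If $\mu\ge1/K$, take $\gamma=1/K$ and $B=B_0$. Let $k$ be the largest power of two not exceeding $Ki\mu\in[1,K]$. Then $k\gamma\ge i\mu/2=b/(4H)$, and (9) gives $h^2(B)\ge i\mu/32\ge Kk\gamma^2/32$.

If $\mu<1/K$, let $k$ be the largest power of two not exceeding $i$. The numbers $\min\{e_j,1/K\}$, for $j\in B_0$, lie in $[\mu,1/K]$, and $1/(K\mu)\le2HT$. So for some $\gamma$ of the form $2^{-l}/K$ with $l\ge0$, the set $B$ of items whose number lies in $(\gamma/2,\gamma]$ has size $\gtrsim i$. The first condition in (10) holds because $\gamma\ge\mu$, and the third follows from (9). If $\gamma<1/K$, then $e_j\le\gamma$ on $B$, and (8) gives the second.

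Let $\beta$ be the least power of two that is at least $\min\{1,b+k\gamma\}$. Then
$$b\le\beta\le10Hk\gamma,\qquad\alpha\le10H.\tag{11}$$

**Step 4: the information gathered.** Let $\mathrm{In}(F)$ be the set of outsiders that the probe swaps in. No swap decreases the loss, and this has two consequences.

- If $j\in B\cap F$ and $|F|\le k$, then $j\in\mathrm{In}(F)$. Earlier outsiders have score at least $s_j$, so by (6) and (10) the loss after swapping in $j$ is at most $\min\{1,b+k\gamma\}$.
- We have $\mathrm{In}(F\cup\{j\})\subseteq\mathrm{In}(F)\cup\{j\}$. Inserting $j$ can only move another item later in the order and increase the loss after that item's swap.

By Lemma 1, (6), and $2h^2(S^0)\le1\le\beta/g$,
$$W(S(F),\omega)\le4\beta/g+2h^2(\mathrm{In}(F)).\tag{12}$$

Suppose first that $h^2(\mathrm{In}(F))>\beta/g$ with probability at least $1/4$. Then (11) and (12) give
$$\mathcal I\ge\mathbb E\,\frac{h^2(\mathrm{In}(F))}{W(S(F),\omega)}\ge\frac1{24}\gtrsim\alpha g .$$

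Otherwise, since $\mathbb E|F|\le k/4$, with probability at least $1/2$ we have both $|F|\le k-1$ and $h^2(\mathrm{In}(F))\le\beta/g$. Fix $j\in B$. The set $F\cup\{j\}$ has the law of $F$ given $j\in F$. On the event just described, $S(F\cup\{j\})$ contains $j$. By (12) and $h_j\le1$, it also satisfies $W(S(F\cup\{j\}),\omega)\le8\beta/g$. Using (10) and (11),
$$\mathcal I\ge\frac{g\,h^2(B)}{16\beta}\gtrsim\frac{gKk\gamma^2}\beta\gtrsim\frac{gK\beta}k=\alpha g.\qquad∎$$

### Proof of Lemma 5

Under the first condition in (4), the bound on $\sum_jL_j(\bar\epsilon)$ is immediate. By Lemma 3, the counters in the long run of stage $\bar n$ satisfy $\mathbf a\le\mathbf U(\bar\epsilon)$ and $\mathbf d\le\mathbf L(\bar\epsilon)$ on $\mathcal G$. So that run never ends.

Under the second condition, $\sum_jL_j(\bar\epsilon)\le N\Gamma/K\le\bar nN$. Under the third, (2) gives $\sum_jL_j(\bar\epsilon)\le N\Delta_\infty^K/(K\bar\epsilon)\le\bar nN$.

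If $\sum_jd_j\le K$, then $\Phi(\mathbf a,\mathbf d)\le K+N+K\le3N$. Hence a finished short run contains more than $K$ alarms. Pick $K$ of them; they involve at most $K$ items. By Lemma 3, a finished short run of stage $\bar n$ contributes at least $K$ to $\Gamma$ and more than $\bar\theta$ to $\Delta_\infty^K$. Under the second or third condition, fewer than $\bar n$ such runs can finish. ∎

### Proof of Lemma 6

(i) A run has at most $P$ alarms before its last round, so it has at most $N+P\le2P$ phases. The limits of the runs in stage $n$ add up to $6nN$. By Lemma 5 there are at most $25\bar nN$ pieces on $\mathcal G$, and each contains $O(\log NT)$ stretches.

(ii) Split $Z$ into at most $2Q$ maximal blocks, and keep halving any part that is decisive for $\xi$. A single round is never decisive. So the process ends with at most $2Q+D(Z,\xi)$ blocks, none of them decisive. Now use $|h_j(t)|\le3h$.

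(iii) A block that is decisive for its own seed has $A\ge2^{10}\sigma^2/h^2$. On $\mathcal G$ we have $\theta\le\bar\theta$. By Lemma 2(ii), every $x\in C_{J,j}$ satisfies
$$|\phi(x)-\phi(\omega_j(t_0))|\le2\eta+h/4\le h/2 .$$
If $Z$ is low, all these $x$ exceed $u_j(\min J)$, so an upward alarm is raised. If $Z$ is high, then either the piece ends, or the next value of $u_j$ lies in $C_{J,j}$ and has $|\tilde h_j|\le h/2$. In every case $Z$ ends with $J$.

(iv) Generate each purchase from the offered assortment and an independent uniform variable. By induction on $t$, the states up to round $t$ are functions of these variables, the assignments of rounds to blocks, and the seeds of the blocks that end before $t$. So the states up to round $\max J$ are independent of $\xi_J$.

Write both sides of the identity as sums over pairs $(J,j)$. Each summand is a function of the seed and of the states up to round $\max J$. Replacing $\xi$ by $\xi_J$ therefore leaves its expectation unchanged. ∎

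### Proof of Theorem 1

Every random sum below is $O((NT)^8)$ on all outcomes, so the complement of $\mathcal G$ contributes $O(1)$. We bound the three terms of (5).

**Exploration.** The seed used in round $t$ is independent of the state in that round. Given its mode, a probe is offered with probability at most $\theta/\beta$. By (3), a probe $S$ has $z(u)-R(S,u)\le\beta$. By Lemma 5, the expected total is $O(\bar\theta T)$.

**Estimation.** Let $\xi$ be an independent seed. By Lemma 1 and Cauchy–Schwarz, the expected total is at most
$$2\Big(T\,\mathbb E\sum_{t,j}h_j(t)^2y_{j,t}(\xi)\Big)^{1/2}.$$
Since $\sum_jy_{j,t}(\xi)\le K$, the pairs $(t,j)$ outside stretches contribute at most $TK(33\eta)^2=O(\bar nN)$ to the inner sum. By Lemma 6(iii), each stretch contains at most $Q$ blocks that are decisive for their own seeds. Hence by Lemma 6(i), (ii) and (iv) with $f=1$, the stretches contribute $\lesssim\bar nN$ in expectation. The estimation term is therefore $\lesssim\sqrt{\bar nNT}$.

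**Underestimation.** Define $\omega'_j(t)=\omega_j(t)$ if $t$ lies in a low stretch of $j$, and $\omega'_j(t)=\min\{\omega_j(t),u_j(t)\}$ otherwise. Then $0\le\phi(\omega_j(t))-\phi(\omega'_j(t))\le33\eta$. Lemma 1 gives
$$z(\omega(t))\le z(\omega'(t))+66\bar\theta,\qquad W(S,\omega(t))\le4W(S,\omega'(t)).\tag{13}$$
Rounds with $z(\omega'(t))-z(u(t))<2\bar\theta$ thus contribute $O(\bar\theta T)$.

In any other round, let $g\ge\bar\theta$ be the largest power of two not exceeding $z(\omega'(t))-z(u(t))$. The round contributes at most $68g$. Apply Lemma 4 to $u(t)$, $\omega'(t)$ and $q(t)$, and label the round with the resulting mode. There are $\lesssim1$ modes. So it suffices to fix a mode with $\beta\ge g\ge\bar\theta$, let $\mathcal T$ be the set of rounds with that label, and show that $\mathbb E\,g|\mathcal T|\lesssim\bar\theta T$.

For a low stretch $Z$ of item $j$, let $\mathcal E_Z$ be the set of seeds that have this mode, satisfy $\zeta_0\le\theta/\beta$, and, if $k\ge1$, satisfy $\zeta_j\le kq_j$. Let $\pi_Z$ be its probability. Only items in a low stretch have $\omega_j'(t)>u_j(t)$. So Lemma 4, (13) and Lemma 6(ii) give
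$$\alpha g|\mathcal T|\lesssim\sum_{Z\text{ low}}\mathbb E_\xi\Big[\sum_{t\in Z}h_j(t)^2y_{j,t}(\xi)\,\Big|\,\mathcal E_Z\Big]\lesssim\sum_{Z\text{ low}}\Big(1+\frac{\mathbb E_\xi\big[D(Z,\xi)\mathbf 1\{\xi\in\mathcal E_Z\}\big]}{\pi_Z}\Big).$$
Divide by $\alpha\ge\bar\theta$, and apply Lemma 6(i) and (iv). Since $\bar nN/\bar\theta=\bar\theta T$, we obtain
$$\mathbb E\,g|\mathcal T|\lesssim\bar\theta T+\mathbb E\sum_{Z\text{ low}}\ \sum_{J\subseteq Z}\frac{\mathbf 1\{\xi_J\in\mathcal E_Z,\ J\text{ is decisive for }\xi_J\}}{\alpha\pi_Z}.\tag{14}$$

On $\mathcal G$ we have $\theta\le\beta$, and therefore
$$\frac1{\alpha\pi_Z}\lesssim\frac1\theta\Big(1+\frac{\mathbf 1\{k\ge1\}}{Kq_j}\Big).\tag{15}$$
By Lemma 6(iii), each non-zero term of (14) corresponds to an upward alarm, and each alarm corresponds to at most $Q$ terms.

We sum the bracket in (15) over these alarms within one run. Let $\mathbf a,\mathbf d$ be the counters at the start of its last round, so that $\Phi(\mathbf a,\mathbf d)\le P$. The run has at most $P+N$ alarms, which accounts for the term $1$. When $k\ge1$, we split the terms $1/(Kq_j)$ into three groups.

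- An alarm that takes the upward counter of $j$ from $i\ge1$ to $i+1$ has $1/(Kq_j)\le8\sqrt{P/(Ki)}$. These terms add up to at most $16\sqrt{P/K}\sum_j\sqrt{a_j}\le16P$.
- A first upward alarm has $1/(Kq_j)=8N/K$. At most $KP/N$ of these occur before the last round, for a total of $8P$.
- A first upward alarm in the last round appears in (14) only if a block ending in that round has $\zeta_j\le K/N$. By Lemma 2(iii), these terms add up to at most $8QN\sigma^2$.

A run thus contributes $\lesssim P/\theta$ to (14), and stage $n$ contributes $\lesssim nN/\sqrt{nN/T}=\sqrt{nNT}$. Summing over the powers of two $n\le\bar n$ gives $\lesssim\sqrt{\bar nNT}$. ∎

## Appendix B. Lower bounds: omitted proofs

The next lemma is the argument of Chen and Wang (2017), adapted so that the good items are hidden in a known pool.

**Lemma 7.** *Let all payoffs be $1$, and fix a pool of $p\ge4K$ items. For a set $G$, give attraction $(1+\varepsilon)/(2K)$ to the items of $G$ and $1/(2K)$ to all other items, where $\varepsilon\le\min\{1,\sqrt{p/(2\tau)}\}$. For every randomized policy, some $K$-subset $G$ of the pool causes regret at least $\varepsilon\tau/24$ over $\tau$ rounds.*

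*Proof.* All assortments have $W\le2$, so offering $S$ costs at least $\varepsilon|G\setminus S|/(8K)$. Draw a uniform $(K-1)$-subset $G'$ of the pool and a uniform further item $j$ of the pool, and let $G=G'\cup\{j\}$. Let $\tau_j$ count the rounds in which $j$ is offered. By symmetry, the average regret is at least $\varepsilon(\tau-\mathbb E\tau_j)/8$.

Under the instance $G'$, the average of $\tau_j$ over $j$ is at most $4K\tau/(3p)\le\tau/3$. The instances $G'$ and $G$ differ only in rounds where $j$ is offered. In such a round, with $W$ computed under $G'$, the Kullback–Leibler divergence from $G'$ to $G$ is
$$\log\Big(1+\frac{\varepsilon}{2KW}\Big)-\frac{\log(1+\varepsilon)}{2KW}\le\frac{\varepsilon^2}{4K}.$$
The average total divergence is therefore at most $\varepsilon^2\tau/(3p)\le1/6$. By the inequalities of Pinsker and Jensen, the average total variation distance is below $1/3$. Hence $\mathbb E\tau_j\le2\tau/3$. ∎

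As in Foussoul et al. (2023), we chain stationary instances over windows. Take $M'=\min\{M,T\}$ windows of length $\tau=\lfloor T/M'\rfloor$, and keep the parameters fixed after the last one. Once the earlier windows are fixed, the algorithm acts in the next window as a randomized policy, so Lemma 7 applies to it.

If every pool has at least $p\ge4K$ items and we require $\varepsilon\le\varepsilon_0\le1$, the total regret is at least $c\min\{\varepsilon_0T,\sqrt{pMT}\}$. Each use of an item in a set $G$ costs it at most one rise, one fall, and variation $\varepsilon_0/K$.

Given quotas $a_1\ge\dots\ge a_N$ on the number of uses, the following constructions give regret at least $c\min\{\varepsilon_0T,\sqrt{TX}\}$.

1. **$X=N$.** Use a single window, so that nothing changes.
2. **$X=Nm/K$, where $m=|\{j:a_j>0\}|$.** If $m<8K$, construction 1 suffices. Otherwise take $M=\lfloor m/(2K)\rfloor$, and let the pool be the items not yet used. It has at least $N/2\ge4K$ members. At most $m$ items are used, once each, so the quotas hold after relabelling.
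3. **$X=m^2a_m/K$, for any $m\ge8K$ with $a_m\ge1$.** Take $M=\lfloor ma_m/(2K)\rfloor$, and let the pool be those of the first $m$ items that have been used fewer than $a_m$ times. It has at least $m-MK/a_m\ge m/2$ members.

We will also use the inequality
$$\sum_j\sqrt{a_j}\le(1+\log N)\max_m m\sqrt{a_m}.\tag{16}$$

### Proof of Theorem 2

Take $\varepsilon_0=1$. For $m<8K$ we have $m^2a_m/K\le8\sum_ja_j$. By (16), it remains to give a construction for $X=\sum_ja_j$, which we may assume is positive. We use a two-point argument in each window, similar to that of Chen, Wang and Zhou (2018).

Item $N$ has attraction $1$ throughout. Its payoff is $1/3$ if $K\ge2$ and $2/3$ if $K=1$. All other payoffs are $1$. Take $M=\sum_{j<N}a_j\ge\frac34X$, and give each item $j<N$ at most $a_j$ of the windows. In its own windows, item $j$ has attraction $\frac12+\varepsilon$ or $\frac12-\varepsilon$, where $\varepsilon\le1/4$. At all other times it has attraction $0$. The quotas on rises and falls then hold.

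In a window of item $j$,
$$R(\{j\})=\frac13\pm\frac{2\varepsilon/3}{3/2\pm\varepsilon}.$$
The best assortment containing item $N$ has payoff $\frac13\pm\frac{2\varepsilon/3}{5/2\pm\varepsilon}$ if $K\ge2$, and $\frac13$ if $K=1$. So item $N$ should be offered exactly when the sign is negative, and each wrong decision about it costs at least $\varepsilon/8$.

The two signs have divergence $O(\varepsilon^2)$ per round. Take $\varepsilon$ to be a small multiple of $\tau^{-1/2}$. By Pinsker's inequality, one of the signs causes regret at least $c\sqrt\tau$ in the window. Choosing the signs window by window gives total regret at least $c\min\{T,\sqrt{TX}\}$. ∎

### Proof of Theorem 3

Put $\epsilon=V/(2KT)$ and $a_j=\lfloor v_j/\epsilon\rfloor$. The definition of $V$ gives $\Psi(\mathbf a,\mathbf a)\ge V/2$. Take $\varepsilon_0=\min\{1,K\epsilon\}$. Each use of an item then costs variation at most $\epsilon$, so constructions 1–3 respect the budgets. Moreover, $\varepsilon_0T=\min\{T,V/2\}$.

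Since $a_1=a_{8K}$, the maximum in (16) is attained at some $m\ge8K$. For the same reason,
$$\sum_ja_j\le\sqrt{a_1}\sum_j\sqrt{a_j}\le\frac1{8K}\Big(\sum_j\sqrt{a_j}\Big)^2.$$
One of the three constructions therefore has $\sqrt{TX}\ge c\,\Psi(\mathbf a,\mathbf a)/\log N$, and the theorem follows. ∎
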